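# Decoupling by Averaging: A Short Regret Proof for Online Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret guarantee of *Planning after Estimation* (PES), an algorithm for Markov Stackelberg games with a myopic quantal-response follower and general function approximation. We give a short proof whose only outside probabilistic tools are Ville's inequality and Hoeffding's lemma. Two observations remove much of the original argument. Jensen's inequality bounds the follower's response error by a first-order term alone, and the follower's decoupling inequality can be integrated directly, without passing between population and empirical errors. The resulting bound has no additive remainder and implies the original statement, with an explicit value for a constant that the statement leaves undefined. We also show that this constant cannot be chosen freely when the follower is nearly indifferent.

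## 1 Introduction

In a Markov Stackelberg game, a leader commits to a policy and a follower responds to it. If the follower's rewards are hidden, the leader must learn both her own value function and the way her commitments influence him. Chen et al. (2023) showed that this can be done with sublinear regret when the follower responds quantally.

The manuscript *Exploration in the Face of Strategic Responses*, cited below as [PES], replaces their confidence sets with a single objective: the predicted value minus a likelihood loss and a Bellman loss. Its main result, Theorem 1, bounds the regret by $\sqrt T$ times a combination of log-covering numbers and two decoupling coefficients. The proof uses five applications of Freedman's inequality, an identity relating advantages to KL divergences, and three lemmas imported from Chen et al. (2023). One of these lemmas is a second-order expansion of the response map. This suggests a question:

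*How much of this machinery does the regret guarantee need?*

We prove the guarantee, for the same algorithm and tuning, from one maximal inequality and one elementary lemma about exponential tilts. The table lists the changes.

| Task | Argument in [PES] | Argument here |
|---|---|---|
| Bound the response error | Imported second-order expansion (Lemma 10) | The normalizer of a centered tilt is at least one |
| Relate likelihood to reward error | Imported Hellinger bound and an advantage–KL identity (Lemmas 5, 6) | A chord bound, then "second moment $\ge$ variance" |
| Decouple the follower's errors | Pass to the observed sample and back, using Freedman's inequality three times | Integrate a deterministic inequality |
| Control the losses | Two covering arguments, and separate concentration at the true value function (Lemmas 7, 8) | One lemma, applied once to each loss |

The complete proof is in Appendices A and B. It invokes no lemma of [PES] or of Chen et al. (2023).

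## 2 Related Work

**Learning Stackelberg Equilibria.** Bai et al. (2021) and Zhong et al. (2023) study exactly best-responding followers. The closest works to ours are [PES] and Chen et al. (2023). The centered reward error below comes from these papers, as does the split of the value error into Bellman and response errors. Our Lemma 2(b) is a variant of Lemma G.2 of Chen et al., quoted as Lemma 5 in [PES]. W. Zhang (2026) obtains a minimax leading regret term for linear games with a different algorithm. That result does not cover PES or general function classes. We know of no other proof of the PES guarantee.

**Value-Biased Estimation and Decoupling.** Like [PES], we follow the outline of Liu et al. (2023): compare the selected hypothesis with the truth, then cancel squared errors by decoupling. The coefficient follows Dann et al. (2021) and Xiong et al. (2022). We also use several standard devices:

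- Bellman-error telescoping (Jiang et al., 2017).
- Excess squared loss under completeness (Antos et al., 2008; Jin et al., 2021).
- Square-root likelihood ratios (see T. Zhang, 2006).
- Exponential moments of the squared loss (T. Zhang, 2022; see also Li et al., 2026).

A related passage from point masses to mixtures appears in Qin & Zhang (2026, Appendix E.2). Our contribution is the shorter route through the Stackelberg analysis, rather than these individual devices.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. As usual, displayed maxima are assumed to be attained by measurable selections.

### 3.1 The Leader-Follower Model

The game has horizon $H$, a fixed initial state $s_1\in\mathcal S$, leader actions $\mathcal A$, finitely many follower actions $\mathcal B$, and transition kernels $P_h$. The leader's and follower's rewards are $u_h,r_h:\mathcal S\times\mathcal A\times\mathcal B\to[0,1]$. We abbreviate $z_h=(s_h,a_h,b_h)$.

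The leader announces a policy $\pi=\{\pi_h(a\mid s,b)\}$, and $\Pi$ is the set of all such policies. Everything below also holds if policies are required to ignore $b$.

Candidate follower rewards $r_h^\theta$, for $\theta\in\Theta$, take values in $[0,1]$. Given a rationality parameter $\eta>0$, define
$$
r_h^{\pi,\theta}(s,b)=\mathbb E_{a\sim\pi_h(\cdot\mid s,b)}\,r_h^\theta(s,a,b),\qquad
\upsilon_h^{\pi,\theta}(b\mid s)\propto\exp\big(\eta\, r_h^{\pi,\theta}(s,b)\big).
$$
We omit $\theta$ for the true reward. The expectation $\mathbb E^\pi$ is over an episode played by $\pi$ and the true response $\upsilon^\pi$. Throughout,
$$\kappa=1-e^{-\eta}.$$

### 3.2 The Online Problem

In episode $t$ the leader announces $\pi^t$ and observes the states, both players' actions and her own rewards. With $J(\pi)=\mathbb E^\pi\sum_hu_h(z_h)$, her regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{\pi\in\Pi}J(\pi)-J(\pi^t)\Big).$$

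## 4 The Algorithm: Planning after Estimation

Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_H$ be a class of action-value functions, and let $\mathcal F=\mathcal U\times\Theta$. For $f=(U,\theta)\in\mathcal F$, set $W_{H+1}^f=0$ and
$$
W_h^f(s)=\max_{\pi\in\Pi}\ \mathbb E_{b\sim\upsilon_h^{\pi,\theta}(\cdot\mid s),\ a\sim\pi_h(\cdot\mid s,b)}\,U_h(s,a,b),
\qquad \mathbb T_hf=u_h+P_hW_{h+1}^f .
$$
The expression being maximized depends only on the rule that $\pi$ uses at $(h,s)$. Hence one policy attains all these maxima, and we call it *greedy* for $f$.

Let $f^\star=(U^\star,\theta^\star)$ consist of the true reward parameter and the solution of $U_h^\star=\mathbb T_hf^\star$. Backward induction gives $\max_\pi J(\pi)=W_1^{f^\star}(s_1)$.

With targets $y_h^i(f)=u_h(z_h^i)+W_{h+1}^f(s_{h+1}^i)$, the two losses are
$$
\begin{aligned}
L_{h,1}^t(\theta)&=-\sum_{i<t}\ln\upsilon_h^{\pi^i,\theta}(b_h^i\mid s_h^i),\\
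L_{h,2}^t(f)&=\sum_{i<t}\big(U_h(z_h^i)-y_h^i(f)\big)^2-\inf_{U'\in\mathcal U_h}\sum_{i<t}\big(U'(z_h^i)-y_h^i(f)\big)^2 .
\end{aligned}
$$
Write $L_h^t=L_{h,1}^t+L_{h,2}^t$. With the tuning $\eta_1=\eta_2=1/\sqrt T$ of [PES], the algorithm is as follows.

**Algorithm 1 (PES).** For $t=1,\dots,T$:

1. Choose $f^t=(U^t,\theta^t)\in\arg\max_{f\in\mathcal F}\big\{W_1^f(s_1)-T^{-1/2}\sum_hL_h^t(f)\big\}$.
2. Play a greedy policy $\pi^t$ for $f^t$ and record the episode.

## 5 Regret Analysis

### 5.1 Function Classes and Their Complexity

**Assumption 1 (Realizability).** We have $r=r^{\theta^\star}$ for some $\theta^\star\in\Theta$, and $U^\star\in\mathcal U$.

**Assumption 2 (Completeness).** We have $\mathbb T_hf\in\mathcal U_h$ for all $f\in\mathcal F$ and $h\in[H]$.

These follow from Assumptions 1–3 of [PES], the last applied to a greedy policy. We use the standard normalization $0\le U_h\le H-h+1$ for $U_h\in\mathcal U_h$. It makes explicit the bounds by $H$ used in Lemmas 8 and 9 of [PES].

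**Covering Numbers.** Consider the pseudometrics
$$
\rho_{1,h}(\theta,\theta')=\eta\|r_h^\theta-r_h^{\theta'}\|_\infty,\qquad
\rho_{2,h}(f,f')=\max\big\{\|U_h-U_h'\|_\infty,\ \|W_{h+1}^f-W_{h+1}^{f'}\|_\infty\big\}.
$$
Let $N_1$ and $N_2$ be the corresponding $1/T$-covering numbers of $\Theta$ and $\mathcal F$, maximized over $h$. Put
$$\ell_j=\ln(HN_j/\delta),\qquad \beta_1=2\ell_1+8,\qquad \beta_2=4H^2\ell_2+5 .$$
Our pseudometrics are dominated by those in (A.4) and (A.7) of [PES]. So $\beta_1$ and $\beta_2$ are at most the constants of the same names there.

**Decoupling Coefficients.** The Bellman residual and the centered reward error are
$$
\mathcal E_h^f=U_h-\mathbb T_hf,\qquad
g_h^{\pi,\theta}(s,b)=(r_h^{\pi,\theta}-r_h^\pi)(s,b)-\mathbb E_{b'\sim\upsilon_h^\pi(\cdot\mid s)}(r_h^{\pi,\theta}-r_h^\pi)(s,b').
$$
The latter is $\mathcal T_h^\pi(r_h^\theta-r_h)$ in the notation of [PES].

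**Definition 1.** The coefficients $d_1,d_2\ge0$ are the smallest numbers such that
$$
\sum_{h,t}\mathbb E^{\pi^t}\mathcal E_h^{f^t}\le\mu\sum_{h,t}\sum_{i<t}\mathbb E^{\pi^i}\big[(\mathcal E_h^{f^t})^2\big]+\frac{d_1}{4\mu},\tag{5.1}
$$
$$
\sum_{h,t}g_h^{\pi^t,\theta^t}(s_h^t,b_h^t)_+\le\mu\sum_{h,t}\sum_{i<t}g_h^{\pi^i,\theta^t}(s_h^i,b_h^i)^2+\frac{d_2}{4\mu}\tag{5.2}
$$
for all $\mu\in(0,1]$ and all length-$T$ sequences of hypotheses, policies and points $(s_h^t,b_h^t)$.

These are the inequalities used in Appendix B of [PES], with two relaxations that can only decrease the coefficients. First, (5.2) has positive parts in place of absolute values. It also follows from the signed version, on replacing each residual that contributes negatively by the zero residual. Second, we require only $\mu\le1$, where [PES] writes $\mu>0$ (see Remark 1).

### 5.2 The Regret Guarantee

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1/3)$. With probability at least $1-2\delta$, Algorithm 1 satisfies*
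$$
\mathrm{Reg}(T)\le\big(H(\beta_1+\beta_2)+d_1+C^2d_2\big)\sqrt T,\qquad C=He^{2\eta}.\tag{5.3}
$$
*More generally, (5.3) holds with any $C\ge\kappa$ such that, for all $\pi$ and $\theta$,*
$$
H\sum_h\mathbb E^\pi\,\mathrm{TV}\big(\upsilon_h^{\pi,\theta}(\cdot\mid s_h),\upsilon_h^\pi(\cdot\mid s_h)\big)\le\kappa C\sum_h\mathbb E^\pi\big[(g_h^{\pi,\theta})_+\big].\tag{5.4}
$$

The proof, in Appendix B, has four steps.

**Step 1.** Since $f^t$ maximizes the objective, its predicted value exceeds the optimal value by a multiple of its past squared errors, up to a covering term.

**Step 2.** The predicted value exceeds the value of $\pi^t$ by at most a sum of first-order errors.

**Step 3.** Integrating (5.2) turns it into an inequality between population errors.

**Step 4.** The squared errors of Step 1 absorb the first-order errors of Step 2.

**Comparison with the Original Statement.** Theorem 1 of [PES] asserts that, with probability at least $1-3\delta$,
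$$
\mathrm{Reg}(T)\le\big(H(\beta_1+\beta_2)+4C_\eta^2d_1+16(C_0+C_1)^2d_2\big)\sqrt T+O(H\log(H/\delta)),\tag{5.5}
$$
where
$$B_A=2(\eta^{-1}\ln|\mathcal B|+1),\qquad C_\eta=\eta^{-1}+B_A,\qquad C_1=\tfrac12\eta^2e^{2\eta B_A}\big(2+\eta B_Ae^{2\eta B_A}\big).$$
The constant $C_0$ is never defined there. It enters only through the inequality of Lemma 10 in [PES],
$$
H\sum_h\mathbb E^\pi\big\|(\upsilon_h^{\pi,\theta}-\upsilon_h^\pi)(\cdot\mid s_h)\big\|_1\le\sum_h\mathbb E^\pi\big[C_0|g_h^{\pi,\theta}|+C_1(g_h^{\pi,\theta})^2\big].\tag{5.6}
$$
Call $C_0\ge0$ *admissible* if (5.6) holds for all $\pi$ and $\theta$.

**Corollary 1.** *In the setting of Theorem 1, each bound below holds with probability at least $1-2\delta$.*

*(a) For every $\eta>0$, the value $C_0=He^{2\eta}$ is admissible, and (5.5) holds for it without the additive term.*

*(b) The same bound holds for every admissible $C_0$, provided $\eta\ge\ln2$ or $C_0+C_1\ge H$.*

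*(c) For every $\eta>0$ and every admissible $C_0$,*
$$\mathrm{Reg}(T)\le\big(H(\beta_1+\beta_2)+d_1+4C_\eta^2(C_0+C_1)^2d_2\big)\sqrt T .$$

**Remark 1.** Suppose the decoupling inequality is demanded for every $\mu>0$, as printed in [PES], and $d_2<\infty$. Take the zero residual except at one step of the first episode and let $\mu\to\infty$. This gives $g\le0$ everywhere, so $g\equiv0$ because $g$ is centered. Our $d_2$ then vanishes. Under that literal reading, Theorem 1 therefore gives (5.5) for every $C_0$. Restricting to $\mu\le1$ is what makes the follower's term informative.

## 6 Case Study: A Nearly Indifferent Follower

The proviso in Corollary 1(b) cannot be omitted. The last step of the proof in [PES] pairs the likelihood weight $1/(4C_\eta^2)$ with the Bellman errors, and the Bellman weight $1/2$ with the follower's errors. As a result, the follower's squared errors do not cancel. Corollary 1(c) attaches $C_\eta^2$ to the follower's term, and the next proposition shows that this matters for small $\eta$.

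**Proposition 1.** *Fix $\delta\in(0,1/3)$. For each integer $n\ge3$ there is an instance with $H=1$, $\eta=1/n$ and $T=n^8$ that satisfies Assumptions 1 and 2 and has the following properties.*

1. *The value $C_0=2\eta H$ is admissible, and with it the $\sqrt T$ term of (5.5) is $O(n^6\ln n)$.*
2. *Algorithm 1 has $\mathrm{Reg}(T)\ge n^7/100$ on every sample path.*

Thus (5.5), with a remainder that stays bounded as $\eta\to0$, fails for some admissible $C_0$. The proof is in Appendix D and plays no part in the proof of Theorem 1.

## 7 Conclusion

The PES guarantee follows from a maximal inequality, two chord bounds for the exponential, and a telescoping sum. Keeping the follower's error first-order and in expectation removes the second-order response analysis and all concentration beyond that of the two losses. We have not tried to optimize the dependence on $\eta$.

## References

[PES] Anonymous. Exploration in the face of strategic responses: Provable learning of online Stackelberg games. Manuscript under double-blind review.

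András Antos, Csaba Szepesvári, and Rémi Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71, 2008.

Yu Bai, Chi Jin, Huan Wang, and Caiming Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. *NeurIPS*, 2021.

Siyu Chen, Mengdi Wang, and Zhuoran Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

Christoph Dann, Mehryar Mohri, Tong Zhang, and Julian Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*, 2021.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Nan Jiang, Akshay Krishnamurthy, Alekh Agarwal, John Langford, and Robert Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

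Chi Jin, Qinghua Liu, and Sobhan Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

Xuheng Li, Qingyue Zhao, and Quanquan Gu. High-probability regret bounds for feel-good Thompson sampling. arXiv:2610.19513, 2026.

Zhihan Liu, Miao Lu, Wei Xiong, Han Zhong, Hao Hu, Shenao Zhang, Sirui Zheng, Zhuoran Yang, and Zhaoran Wang. Maximize to explore: One objective function fusing estimation, planning, and exploration. arXiv:2305.18258, 2023.

Hao Qin and Chicheng Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Wei Xiong, Han Zhong, Chengshuai Shi, Cong Shen, and Tong Zhang. A self-play posterior sampling algorithm for zero-sum Markov games. *ICML*, 2022.

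Tong Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

Tong Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4, 2022.

Weizheng Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

Han Zhong, Zhuoran Yang, Zhaoran Wang, and Michael Jordan. Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopically rational followers? *Journal of Machine Learning Research*, 24, 2023.

## A Technical Lemmas

We use two classical facts.

- *Ville's inequality* (Ville, 1939). A nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.
- *Hoeffding's lemma* (Hoeffding, 1963). If $Y\in[0,H]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2H^2/8}$ for all real $\lambda$.

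Let $\mathbb E_i$ denote expectation given the episodes before the $i$-th. These episodes determine $\pi^i$.

**Lemma 1.** *Let $f$ range over a pseudometric space with a $1/T$-net of size $N$. Suppose $X_i(f)$ is determined by the first $i$ episodes, is $K$-Lipschitz in $f$, and satisfies $\mathbb E_ie^{X_i(f)}\le1$. Then, with probability at least $1-\delta$,*
$$\sum_{i<t}X_i(f)\le\ln(N/\delta)+K\qquad\text{for all }f\text{ and all }t\le T.$$

*Proof.* Apply Ville's inequality to $\exp\sum_{i<t}X_i(f)$ at each net point, with $x=N/\delta$, and take a union bound. Moving to a nearest net point changes the sum by at most $K$. □

**Lemma 2.** *Let $p$ be a positive distribution on $\mathcal B$, and let $g:\mathcal B\to\mathbb R$ satisfy $\mathbb E_pg=0$ and $\max g-\min g\le2$. Put $Z=\mathbb E_pe^{\eta g}$, $q=pe^{\eta g}/Z$ and $w=\sqrt{q/p}$. Then*
$$\text{(a)}\quad\mathrm{TV}(p,q)\le\kappa e^{2\eta}\,\mathbb E_pg_+,\qquad\qquad\text{(b)}\quad2(1-\mathbb E_pw)\ge\frac{\kappa^2}{4}\,\mathbb E_pg^2 .$$

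*Proof.* (a) Jensen's inequality gives $Z\ge1$. Since $g\le2$, convexity of the exponential yields
$$\mathrm{TV}(p,q)=\mathbb E_p(q/p-1)_+\le\mathbb E_p(e^{\eta g}-1)_+\le\frac{e^{2\eta}-1}{2}\,\mathbb E_pg_+\le\kappa e^{2\eta}\,\mathbb E_pg_+ .$$

(b) Since $\ln Z\le\eta\max g$, we have $\ln w=(\eta g-\ln Z)/2\ge-\eta$. The chord slope $(e^x-1)/x$ is increasing and equals $\kappa/\eta$ at $x=-\eta$. Using $\mathbb E_pw^2=1$,
$$2(1-\mathbb E_pw)=\mathbb E_p(w-1)^2\ge\frac{\kappa^2}{\eta^2}\,\mathbb E_p(\ln w)^2\ge\frac{\kappa^2}{\eta^2}\,\mathrm{Var}_p(\ln w)=\frac{\kappa^2}4\,\mathbb E_pg^2 .\qquad\square$$

Rewards lie in $[0,1]$, so Lemma 2 applies to $p=\upsilon_h^\pi(\cdot\mid s)$ and $g=g_h^{\pi,\theta}(s,\cdot)$. For these choices, $q=\upsilon_h^{\pi,\theta}(\cdot\mid s)$.

**Lemma 3.** *In the setting of Theorem 1, with probability at least $1-2\delta$, for all $h\in[H]$, $t\in[T]$ and $f=(U,\theta)\in\mathcal F$,*
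$$
L_h^t(f^\star)-L_h^t(f)\le\beta_1+\beta_2-\frac14\sum_{i<t}\mathbb E^{\pi^i}\Big[(\mathcal E_h^f)^2+\kappa^2(g_h^{\pi^i,\theta})^2\Big].
$$

*Proof.* For each $h$ we apply Lemma 1 twice, each time with failure probability $\delta/H$.

*The likelihood loss.* Let
$$w_i=\sqrt{\upsilon_h^{\pi^i,\theta}(b_h^i\mid s_h^i)\big/\upsilon_h^{\pi^i}(b_h^i\mid s_h^i)},\qquad X_i(\theta)=\ln w_i-\ln\mathbb E_iw_i ,$$
so that $\mathbb E_ie^{X_i}=1$. Changing $\theta$ moves each logit, and hence the log-normalizer, by at most $\rho_{1,h}$. Thus $\ln w_i$ is $1$-Lipschitz uniformly in the data, and $X_i$ is $2$-Lipschitz. By Lemma 1, the bound $\ln x\le x-1$, and Lemma 2(b),
$$
L_{h,1}^t(\theta^\star)-L_{h,1}^t(\theta)=2\sum_{i<t}\ln w_i\le2\ell_1+4-\frac{\kappa^2}4\sum_{i<t}\mathbb E^{\pi^i}\big[(g_h^{\pi^i,\theta})^2\big].\tag{A.1}
$$

*The Bellman loss.* Write $x=U_h(z_h^i)$, $m=(\mathbb T_hf)(z_h^i)$ and $y=y_h^i(f)$. All three lie in $[0,H]$, and $m=\mathbb E_i[y\mid z_h^i]$. With $\varepsilon=x-m=\mathcal E_h^f(z_h^i)$, define the excess loss
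$$D_i(f)=(x-y)^2-(m-y)^2=\varepsilon^2-2\varepsilon(y-m).$$
Apply Hoeffding's lemma given $z_h^i$, and then $e^{-v}\le1-v/2$ for $v\in[0,1]$:
$$\mathbb E_ie^{-D_i/H^2}\le\mathbb E_ie^{-\varepsilon^2/(2H^2)}\le1-\frac{\mathbb E_i\varepsilon^2}{4H^2}\le\exp\Big(-\frac{\mathbb E_i\varepsilon^2}{4H^2}\Big).$$
So $X_i(f)=(\frac14\mathbb E_i\varepsilon^2-D_i)/H^2$ satisfies $\mathbb E_ie^{X_i}\le1$.

Each of $x,m,y$ is $1$-Lipschitz for $\rho_{2,h}$. On $[0,H]^3$, the gradient of $D_i$ has $\ell^1$-norm $2(|x-y|+|m-y|+|x-m|)\le4H$, and that of $\varepsilon^2$ has $\ell^1$-norm at most $4H$. Hence $X_i$ is $(5/H)$-Lipschitz. With $\gamma=H^2\ell_2+5H$, Lemma 1 gives
$$
-\sum_{i<t}D_i(f)\le\gamma-\frac14\sum_{i<t}\mathbb E^{\pi^i}\big[(\mathcal E_h^f)^2\big]\qquad\text{for all }f\text{ and }t.\tag{A.2}
$$

This one event controls both Bellman losses. By completeness, $-L_{h,2}^t(f)\le-\sum_{i<t}D_i(f)$. For the loss at $f^\star$, let $f'$ be $f^\star$ with $U_h^\star$ replaced by some $U'\in\mathcal U_h$. The targets at step $h$ are unchanged and $\mathbb T_hf'=U_h^\star$, so
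$$L_{h,2}^t(f^\star)=\sup_{U'\in\mathcal U_h}\Big(-\sum_{i<t}D_i(f')\Big)\le\gamma .$$

Adding these bounds to (A.1) proves the lemma with the constant $2\ell_1+4+2\gamma$. This is at most $\beta_1+\beta_2$ precisely when $10H\le2H^2\ell_2+9$. For $H=1$, that holds because $\ell_2\ge\ln3>1$. For $H\ge2$, it holds because $\ell_2\ge\ln6>3/2$ and $3H^2-10H+9>0$. □

## B Proof of Theorem 1

By Lemma 2(a), $C=He^{2\eta}$ satisfies (5.4). So fix any $C\ge\kappa$ satisfying (5.4), and work on the event of Lemma 3. Abbreviate
$$S_1=\sum_{h,t}\sum_{i<t}\mathbb E^{\pi^i}\big[(\mathcal E_h^{f^t})^2\big],\qquad S_2=\sum_{h,t}\sum_{i<t}\mathbb E^{\pi^i}\big[(g_h^{\pi^i,\theta^t})^2\big].$$
Each expectation is over a fresh episode, with the realized hypotheses and policies held fixed.

**Step 1.** The choice of $f^t$ gives
$$W_1^{f^\star}(s_1)-W_1^{f^t}(s_1)\le T^{-1/2}\sum_h\big(L_h^t(f^\star)-L_h^t(f^t)\big).$$
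Summing over $t$ and applying Lemma 3,
$$
\sum_t\big(W_1^{f^\star}(s_1)-W_1^{f^t}(s_1)\big)\le H(\beta_1+\beta_2)\sqrt T-\frac{S_1+\kappa^2S_2}{4\sqrt T}.\tag{B.1}
$$

**Step 2.** Let $\pi$ be greedy for $f=(U,\theta)$. Substituting $u_h=U_h-\mathcal E_h^f-P_hW_{h+1}^f$ into $J(\pi)$ gives
$$W_1^f(s_1)-J(\pi)=\sum_h\mathbb E^\pi\big[\mathcal E_h^f(z_h)+W_h^f(s_h)-U_h(z_h)\big].$$
Given $s_h$, the last two terms average the same $[0,H]$-valued function $b\mapsto\mathbb E_{a\sim\pi_h(\cdot\mid s_h,b)}U_h(s_h,a,b)$, under $\upsilon_h^{\pi,\theta}$ and $\upsilon_h^\pi$ respectively. The two averages differ by at most $H$ times the total variation distance. By (5.4),
$$
W_1^f(s_1)-J(\pi)\le\sum_h\mathbb E^\pi\big[\mathcal E_h^f+\kappa C\,(g_h^{\pi,\theta})_+\big].\tag{B.2}
$$

**Step 3.** Keep the realized sequence $(\pi^t,\theta^t)_{t\le T}$ fixed. Inequality (5.2) holds for every choice of points, not only for those the algorithm observed. Take the points with superscript $t$ from a fresh episode of $\pi^t$, and integrate. Each summand involves only one point, so linearity of expectation gives
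$$
\sum_{h,t}\mathbb E^{\pi^t}\big[(g_h^{\pi^t,\theta^t})_+\big]\le\mu S_2+\frac{d_2}{4\mu}\qquad(0<\mu\le1).\tag{B.3}
$$
This holds for every realized sequence, so the adaptivity of the algorithm is irrelevant.

**Step 4.** Sum (B.2) over the episodes. Apply (5.1) with $\mu=1/(4\sqrt T)$ and (B.3) with $\mu=\kappa/(4C\sqrt T)$. Both values are at most $1$, and we obtain
$$\sum_t\big(W_1^{f^t}(s_1)-J(\pi^t)\big)\le\frac{S_1+\kappa^2S_2}{4\sqrt T}+(d_1+C^2d_2)\sqrt T .$$
Adding (B.1) cancels $S_1$ and $S_2$ and proves (5.3). □

## C Proof of Corollary 1

Since $g=g_h^{\pi,\theta}$ is centered, $\mathbb E^\pi|g|=2\mathbb E^\pi g_+$. Lemma 2(a) therefore shows that every $C_0\ge\kappa He^{2\eta}$ is admissible. Part (a) now follows from (5.3), because $C_\eta\ge2$.

Now let $C_0$ be any admissible value. Using $g^2\le2|g|$ in (5.6), we see that (5.4) holds whenever $\kappa C\ge C_0+2C_1$. Any such $C$ is at least $\kappa$, because $C_1\ge\eta^2\ge\kappa^2$.

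For (b), take $C=4(C_0+C_1)$. If $\eta\ge\ln2$, then $\kappa\ge1/2$, so $\kappa C\ge C_0+2C_1$. If $\eta<\ln2$ and $C_0+C_1\ge H$, then $C\ge4H\ge He^{2\eta}$. Theorem 1 applies in both cases.

For (c), take $C=2C_\eta(C_0+C_1)$ and use $1/\kappa\le1+1/\eta\le C_\eta$. □

## D Proof of Proposition 1

**The instance.** Let $K=n^4$. Take one state, $\mathcal A=\Theta=\{0,\dots,K\}$, $\mathcal B=\{0,1\}$, $u(a,b)=b$ and $\mathcal U_1=\{u\}$. The true parameter is $0$, and
$$r^0(a,b)=\tfrac b2\,\mathbf 1\{a=0\},\qquad r^k(a,b)=r^0(a,b)+b\,\mathbf 1\{a=k\}\quad(k\in[K]).$$
Both assumptions hold. The Bellman loss vanishes, $d_1=0$, and $\beta_1+\beta_2=O(\ln n)$.

**The size of (5.5).** Here $|g|\le1$ and $g^{\pi,0}=0$. In (5.2), fix $k\in[K]$ and let $x_1,\dots,x_m$ be the values $g^{\pi^t,k}(b^t)$ at the times when $\theta^t=k$. For $\mu\le1$,
$$\sum_{j=1}^m\big(|x_j|-\mu(m-j)x_j^2\big)\le1+\sum_{j<m}\frac1{4\mu(m-j)}\le\frac{5+\ln T}{4\mu}.$$
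Summing over $k$ and discarding the other squared terms gives $d_2\le K(5+\ln T)$.

For $n\ge3$ we have $\kappa e^{2\eta}\le2\eta$, so $C_0=2\eta$ is admissible by Appendix C. Also $C_1=O(n^{-2})$ and $C_\eta=O(n)$. The $\sqrt T$ term of (5.5) is therefore $O(n^6\ln n)$, even if $d_1$ is replaced by $1$.

**The regret.** Let $\sigma$ be the logistic function, so that $\sigma'\ge1/5$ on $[0,\eta]$. The greedy policy for hypothesis $k$ plays $a=k$ when $b=1$. Hypothesis $0$ predicts the optimal value $\sigma(\eta/2)$. Each $k\ge1$ predicts $\sigma(\eta)$, but its policy earns $\sigma(0)$. Hence each $k\ge1$ has a predicted advantage of at least $\eta/10$ over hypothesis $0$, and selecting it costs at least $\eta/10$.

The difference $L_{1,1}^t(k)-L_{1,1}^t(0)$ changes only in episodes where $k$ is selected. It then increases by at most $\ln((1+e^\eta)/2)\le\eta$. So the algorithm cannot select $0$ until it has selected every $k\ge1$ at least $\sqrt T/10$ times. Since $K\sqrt T=T$, at least $T/10$ episodes use a nonzero hypothesis. Thus $\mathrm{Reg}(T)\ge\eta T/100=n^7/100$. □
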